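# A SHORT PROOF OF SHINOZAKI'S THEOREM ON IMPROVED CONFIDENCE SETS FOR A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the mean of a p-variate normal distribution with identity covariance matrix ($p\ge3$), Shinozaki (1989) constructed confidence sets that have the coverage probability of the usual sphere and a smaller volume at every observation. We give a short, self-contained proof of his theorem for its whole range of parameters. The volume comparison comes down to one inequality for the normal integral and two terms of the logarithmic series. The same proof covers any shrinkage function satisfying three elementary conditions of monotonicity and boundedness.

*Key words and phrases:* Stein effect, exact coverage, volume reduction, Baranchik's condition.

## 1. Introduction

Suppose that $X$ has the distribution $N_p(\theta,I)$, where $p\ge3$ and $\theta$ is unknown. The standard confidence set of level $1-\alpha$ is

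$$C^0(X)=\{\eta:\|\eta-X\|\le c\},\qquad P\{\chi_p^2\le c^2\}=1-\alpha. \tag{1.1}$$

We are concerned with sets $C(X)$ that improve on it in the sense that

(I) $P_\theta\{\theta\in C(X)\}=1-\alpha$ for every $\theta$, and

(II) $C(X)$ has strictly smaller volume than $C^0(X)$ for every $X$.

Following a heuristic argument of Stein (1962), Brown (1966) and Joshi (1967) proved that $C^0(X)$ is inadmissible. Hwang and Casella (1982, 1984) obtained explicit sets of the same volume and higher coverage by moving the center to a positive-part Stein estimator. Berger (1980) and Casella and Hwang (1983) proposed sets of reduced volume, with partly numerical evidence for their dominance.

Shinozaki (1989, Theorem 3.1) proved (I) and (II) analytically for sets obtained by pulling the boundary of $C^0(X)$ towards the origin. Tseng and Brown (1997) later treated another family with exact coverage, combining analysis with computation to compare volumes. Casella and Hwang (2012) survey the subject.

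The original proof of Shinozaki's theorem is the only one we know. Its difficulty is that the outer boundary of the set is defined implicitly. His Lemmas 3.1–3.3 bound one inverse function, transfer the bound to a second inverse function, and invert the result. The transfer takes two successive differentiations and the sign of a six-term algebraic expression, and the inversion takes a further minimization.

Here we replace those three lemmas by a direct comparison. If one end of the interval $[-D,D]$ moves outwards by $u\le D$, then the other end must move inwards by at least $ue^{-Du}$ to keep the standard normal probability fixed. The required estimate follows from this in a few lines.

Section 2 recalls the construction, the coverage calculation and a criterion for smaller volume. All three are due to Shinozaki, and we prove what we use. Section 3 gives the new argument and the theorem, and Section 4 gives further examples. The three lemmas are proved in the Appendix.

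## 2. The shrunken set, its coverage probability and volume

For a unit vector $\omega$ put $m=\omega\cdot X$ and $z=\|X-m\omega\|$. The line $\{r\omega:r\in\mathbb R\}$ meets $C^0(X)$ only if $z\le c$, and the intersection is then

$$m-D\le r\le m+D,\qquad D=(c^2-z^2)^{1/2}.$$

For each $D\in[0,c]$, let $f(r)=f(r;D)$ and $g(r)=g(r;D)$ be increasing bijections of $[0,\infty)$ with $f(r)\le g(r)\le r$, both equal to the identity when $D=0$. Dependence on $D$ is always taken to be Borel measurable, so that volumes and probabilities are defined. Put $f(r)=g(r)=r$ for $r<0$. Shinozaki's set is

$$C_{f,g}(X)=\{r\omega:\ r\ge0,\ \|\omega\|=1,\ z\le c,\ f(m-D)\le r\le g(m+D)\}. \tag{2.1}$$

Thus $f$ moves the point where a ray from the origin enters the sphere, and $g$ moves the point where it leaves. When $\|X\|<c$, only $g$ has any effect. For $r=0$ the requirement in (2.1) is $\|X\|\le c$, whichever $\omega$ is used.

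Consider first the coverage probability. Write $\theta=\lambda\omega$ with $\lambda\ge0$ and $\|\omega\|=1$. Then $m$ is $N(\lambda,1)$ and is independent of $z$. If $z>c$, neither set covers $\theta$. If $z\le c$, then $C^0(X)$ covers $\theta$ exactly when $|m-\lambda|\le D$, and $C_{f,g}(X)$ does so exactly when

$$g^{-1}(\lambda)-D\le m\le f^{-1}(\lambda)+D.$$

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density. The two events have the same conditional probability given $z$ if

$$\Phi\{D+f^{-1}(\lambda)-\lambda\}+\Phi\{D-g^{-1}(\lambda)+\lambda\}=2\Phi(D),\qquad\lambda\ge0. \tag{2.2}$$

Hence (I) holds whenever (2.2) holds for all $0<D\le c$.

For the volume, put $y=m+D$ and $x=\max(m-D,0)$. The directions $\omega$ with $z<c$ and $y>0$ form a nonempty open subset $\Omega$ of the unit sphere. With $d\omega$ denoting surface measure, polar coordinates give

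$$\operatorname{vol}C^0(X)-\operatorname{vol}C_{f,g}(X)=\frac1p\int_\Omega\big[\{y^p-g(y)^p\}-\{x^p-f(x)^p\}\big]\,d\omega. \tag{2.3}$$

This leads to Shinozaki's criterion, which we use in the following form.

**LEMMA 2.1.** *Suppose that, for each $0<D\le c$, we have $g(y)<y$ for all $y>0$ and*

$$y^{p-1}\{y-g(y)\}>x^{p-1}\{x-f(x)\}\qquad\text{whenever } x>0,\ y=x+2D. \tag{2.4}$$

*Then $C_{f,g}(X)$ satisfies* (II).

## 3. Exact coverage with smaller volume

Fix $0<D\le c$ and write $f(r)=r-h(r)$ for $r\ge0$. Shinozaki's theorem concerns the choice

$$h(r)=\frac{br}{a+r^2},\qquad a\ge b,\quad 0<b\le\min\{4D^2,\,2(p-2)\}, \tag{3.1}$$

where $a$ and $b$ may depend on $D$. We need only the following properties.

**CONDITIONS.**

(i) $f$ is continuous and strictly increasing on $[0,\infty)$, and $f(0)=0$.

(ii) $0<h(r)\le D$ for $r>0$.

(iii) $rh(r)$ is nondecreasing and at most $2(p-2)$.

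The function (3.1) has these properties, because for $r>0$

$$h'(r)<\frac ba\le1,\qquad h(r)\le\frac{b}{2\sqrt a}\le\frac{\sqrt b}{2}\le D,\qquad rh(r)=b-\frac{ab}{a+r^2}.$$

Condition (iii) is the known-variance form of Baranchik's (1970) condition for minimax point estimation. From now on, $h$ is any function satisfying (i)–(iii).

We first check that (2.2) defines a function $g$ of the kind required in Section 2. For $0\le u\le D$, define $V(u)$ by

$$\int_{D-V(u)}^{D}\phi(s)\,ds=\int_D^{D+u}\phi(s)\,ds. \tag{3.2}$$

Since $\phi$ decreases on $[0,\infty)$, the solution exists and satisfies $0\le V(u)\le u$. Implicit differentiation gives $V'(u)=\phi(D+u)/\phi(D-V(u))\in(0,1]$.

By (i) and (ii), $f$ is a bijection of $[0,\infty)$. We may therefore substitute $\lambda=f(t)$, as Shinozaki does in his numerical work. Equation (2.2) becomes

$$g^{-1}(f(t))=Y(t),\qquad\text{where}\quad Y(t)=f(t)+V(h(t)).$$

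By the mean value theorem for $V$, the increments over any interval of length $\Delta t>0$ satisfy

$$\Delta Y=\Delta f+\kappa\,\Delta h=(1-\kappa)\,\Delta f+\kappa\,\Delta t>0$$

for some $\kappa\in(0,1]$. Also $Y$ is continuous and $f(t)\le Y(t)\le t$. So $Y$ is an increasing bijection of $[0,\infty)$, and $g=f\circ Y^{-1}$ is the unique solution of (2.2). Composition and monotone inversion preserve Borel dependence on $D$.

Given $y>0$, put $t=Y^{-1}(y)$, $u=h(t)$ and $v=V(u)$. Then

$$y-g(y)=v>0,\qquad t-y=u-v\ge0. \tag{3.3}$$

In particular $f(y)\le f(t)=g(y)<y$, as required.

It remains to prove (2.4). The only further fact we need about the normal distribution is the following.

**LEMMA 3.1.** *If $0<u\le D$, then $V(u)\ge ue^{-Du}$.*

In view of (3.3), this bounds both $u/v$ and $t/y$, and it yields the next lemma.

**LEMMA 3.2.** *Assume* (i)–(iii). *Let $x>0$ and $y=x+2D$, and let $t,u,v$ be as in* (3.3). *Then*

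$$yv>tu\,(x/y)^{p-2}.$$

Since $t\ge y>x$, Condition (iii) gives $tu=th(t)\ge xh(x)$. Lemma 3.2 therefore gives $y^{p-1}v>x^{p-1}h(x)$, which is (2.4). Now (II) follows from Lemma 2.1, and (I) follows from (2.2). This proves the theorem.

**THEOREM 3.1.** *Let $X\sim N_p(\theta,I)$ with $p\ge3$. For each $0<D\le c$, let $f(r)=r-h(r)$ satisfy Conditions* (i)–(iii), *with Borel dependence on $D$, and let $g$ be defined by* (2.2). *Then $C_{f,g}(X)$ has coverage probability $1-\alpha$ for every $\theta$, and its volume is strictly less than that of $C^0(X)$ for every $X$.*

*In particular* (Shinozaki (1989), Theorem 3.1), *this holds for $f(r)=r-br/(a+r^2)$ whenever $a=a(D)$ and $b=b(D)$ are Borel functions with $a\ge b$ and $0<b\le\min\{4D^2,2(p-2)\}$.*

## 4. Further examples

The restriction $b\le4D^2$ in (3.1) was used only to verify Condition (ii). It can therefore be relaxed to $b\le2D\sqrt a$, with the other restrictions unchanged.

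At the end of his paper Shinozaki suggests looking for other functions $f$ that improve on $C^0(X)$. Theorem 3.1 supplies some. For instance, for any $0<\gamma<1$, the truncated James–Stein shrinkage

$$h(r)=\min\{\gamma r,\ D,\ 2(p-2)/r\},\qquad h(0)=0,$$

satisfies (i)–(iii). We make no claim about how the volumes of these sets compare with one another.

## Appendix

**PROOF OF LEMMA 2.1.** We show that the integrand in (2.3) is positive on $\Omega$. If $x=0$, this follows from $g(y)<y$.

If $x>0$, then $y=x+2D$, and we use the same concavity inequality as Shinozaki. The function $\psi(s)=1-(1-s)^p$ is strictly increasing and concave on $[0,1]$, with $\psi(0)=0$. Hence $\psi(qs)\ge q\psi(s)$ for $q,s\in[0,1]$. Put $k=1-f(x)/x$. Inequality (2.4) says that $1-g(y)/y>(x/y)^pk$, so

$$y^p-g(y)^p=y^p\psi\big(1-g(y)/y\big)>y^p\psi\big((x/y)^pk\big)\ge x^p\psi(k)=x^p-f(x)^p.\qquad\square$$

**PROOF OF LEMMA 3.1.** We use the standard symmetrization for the Gaussian measure of a shifted symmetric set; see Pinelis (2022) for general bounds on such measures. The interval of length $u$ centered at $\mu$ has probability

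$$J(\mu)=\int_{-u/2}^{u/2}\phi(\mu+s)\,ds=e^{-\mu^2/2}\int_{-u/2}^{u/2}\phi(s)\cosh(\mu s)\,ds.$$

The last integral increases with $\mu\ge0$. Therefore

$$J(D+u/2)\ge e^{-Du}J(D-u/2).$$

Since $0<V(u)\le u\le D$ and $\phi$ decreases on $[0,D]$, the average of $\phi$ over $[D-V(u),D]$ is at most its average over $[D-u,D]$. By (3.2), this means that

$$\frac{J(D+u/2)}{V(u)}\le\frac{J(D-u/2)}{u}.$$

The two inequalities together give $V(u)\ge ue^{-Du}$. $\square$

**PROOF OF LEMMA 3.2.** By (3.3), Lemma 3.1 and $u\le D$,

$$t-y=u-v\le u(1-e^{-Du})\le Du^2\le D^2u.$$

Thus $\log(t/y)\le D^2u/y$, while $\log(u/v)\le Du$ by Lemma 3.1. Put $w=2D/y=1-x/y\in(0,1)$. Since $yu\le tu\le2(p-2)$ and $w+w^2/2<-\log(1-w)$, we obtain

$$\log\frac{tu}{yv}\le Du+\frac{D^2u}{y}=\frac{yu}{2}\Big(w+\frac{w^2}{2}\Big)<(p-2)\log\frac yx.\qquad\square$$
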